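# Optimising Rough Objectives via Conditional Mean Embeddings: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential maximisation of $\mathbb E[f(x)\mid u]$ when the state $x$ is observed and its unknown conditional law has a bounded conditional mean embedding (CME). Chowdhury, Oliveira and Ramos (2020) require $f$ to lie in the reproducing kernel Hilbert space (RKHS) of the states. We determine how far this requirement can be relaxed. We assume compact spaces, a characteristic state kernel, and a CME bound at least twice the norm of the constant function in the control RKHS.

For every known continuous $f$, we bound the minimax regret from both sides through the modulus of continuity of $P\mapsto\mathbb E_Pf$ in maximum mean discrepancy. For a Matérn-$\nu$ control kernel on $[0,1]^d$, the bounds match up to logarithms. The usual bandit rate is then attainable exactly when the modulus at radius $r$ is at most $r^{d/(2\nu+d)}$, again up to logarithms. For Matérn kernels, an unknown objective in a possibly rougher Matérn ball, and fixed Gaussian noise, we find the minimax exponents with and without state observations. The states improve the exponent exactly when the objective class is strictly rougher than the state RKHS and the state kernel has a smaller dimension-to-smoothness ratio than the control kernel.

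## 1 INTRODUCTION

In many experiments a control $u$ produces a random state $x\sim P_u$, and the reward is a function of that state. Chowdhury et al. (2020) model $u\mapsto P_u$ by a bounded CME between the RKHSs of a control kernel $c$ and a state kernel $k$. Their algorithm, CME-UCB, learns the embedding from the states and has a regret guarantee for objectives $f\in\mathcal H_k$.

This hypothesis makes $u\mapsto\mathbb E[f(x)\mid u]$ an element of $\mathcal H_c$, so an ordinary kernel bandit algorithm applies even if the states are discarded. It also excludes natural objectives. For example, the distance between simulated and observed data, used in likelihood-free inference (Gutmann and Corander, 2016), lies in no sufficiently smooth RKHS.

We show that the states become valuable once the hypothesis fails. A rough objective is a sum of levels in $\mathcal H_k$. Coarse levels are noisy, but their conditional means vary slowly with the control. Fine levels have rapidly varying conditional means, but little noise. A learner that sees $x$ can estimate each level at its own resolution. Under the assumptions of Section 3, our contributions are as follows.

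- For every known continuous objective, we give lower and upper regret bounds in terms of one explicit quantity (Theorem 5). For finite control sets they match up to logarithms and an additive constant.
- For Matérn control kernels the bounds match up to logarithms, and we characterise the objectives that admit the usual bandit rate (Corollary 6). This class can be much larger than $\mathcal H_k$.
- For the distance objective and a Matérn control kernel, we find the exponent under Matérn state kernels of smoothness above one. Under a squared exponential state kernel we prove regret $\Omega(n/\log n)$ (Proposition 7).
- For unknown objectives in a Matérn ball, with Matérn kernels and fixed Gaussian noise, we find the minimax exponents with and without the states (Theorem 8).

## 2 RELATED WORK

Kernel bandits with a Matérn-$\nu$ kernel have minimax regret $\tilde\Theta(n^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Camilleri et al., 2021). Ma and Scarlett (2026) prove a lower bound for general kernels using regularised optimal designs. Our Lemma 4 uses a centred version of their hard functions, and our design-based estimates follow Camilleri et al. (2021).

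The closest earlier way to handle $f\notin\mathcal H_k$ is to treat the conditional mean as a misspecified reward (Bogunovic and Krause, 2021) or as a Hölder function (Liu et al., 2021). Maran and Szepesvári (2026) obtain regret $\tilde O(\sqrt{n\gamma_n}+n\varepsilon)$ for kernels including Matérn, where $\gamma_n$ is the information gain and $\varepsilon$ the misspecification. These methods do not use states. Theorem 8 identifies when every such method is polynomially suboptimal.

Oliveira et al. (2019) and Zhang et al. (2024) study related indirect-query problems, but their regret analyses do not address learning the conditional law. Observed states also appear in bandits with mediator feedback (Bilodeau et al., 2022; Eldowa et al., 2024). Hu and Simchi-Levi (2026) find minimax rates for reinforcement learning with Sobolev transition densities. Under that assumption every bounded function has a smooth conditional mean, so our question does not arise.

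We borrow three further ideas. Splitting an expectation into levels is multilevel Monte Carlo (Giles, 2008), which Jin et al. (2023) apply to operator learning. Describing minimax risk by a modulus of continuity follows Donoho and Liu (1991). Collecting a design without looking at rewards follows Zanette et al. (2021).

## 3 PROBLEM STATEMENT

In round $t\le n$ the learner picks $u_t\in\mathcal U$. It observes a fresh state $x_t\sim P_{u_t}$ and $y_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are independent centred Gaussians of variance $\sigma^2$. Writing $Ph=\int h\,dP$, the regret is
$$R_n=\sum_{t=1}^n\Big(\sup_uP_uf-P_{u_t}f\Big).$$

**Regularity assumptions:** The spaces $\mathcal X$ and $\mathcal U$ are compact and metric. The kernels $k$ and $c$ are continuous and bounded by one, with feature maps $\phi_k$ and $\phi_c$. The kernel $k$ is characteristic, so $\operatorname{MMD}(P,Q)=\|P\phi_k-Q\phi_k\|_k$ is a metric on probability measures. The objective is continuous, and $\operatorname{osc}f=\max f-\min f$.

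**Distribution assumptions:** Let $\mathcal M$ be the class of models $(P_u)$ with $P_u\phi_k=\Theta\phi_c(u)$ for an operator satisfying $\|\Theta\|_{\rm op}\le B$. Equivalently,
$$\|u\mapsto P_uh\|_c\le B\|h\|_k\qquad\text{for all }h\in\mathcal H_k.\tag{1}$$
We assume that $\mathbf 1\in\mathcal H_c$, put $\kappa=\|\mathbf 1\|_c\ge1$, and assume $B\ge2\kappa$. If $\mathbf 1\in\mathcal H_k$, the condition $\mathbf 1\in\mathcal H_c$ is necessary for $\mathcal M$ to be nonempty.

Until Section 7 the objective is known. Its minimax regret is $\mathcal R_n(f)=\inf\sup_{\mathcal M}\mathbb ER_n$, the infimum being over all algorithms.

**Complexity measures:** The *modulus* of $f$ is
$$\omega_f(r)=\max\{Pf-Qf:\operatorname{MMD}(P,Q)\le r\}.$$
It is nondecreasing and concave, and equals $\operatorname{osc}f$ for $r\ge2$. By weak compactness and the characteristic property, it tends to $0$ as $r\to0$. Thus $\omega_f$ is continuous and $\omega_f(r)/r$ is nonincreasing.

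For a law $\pi$ on $\mathcal U$, let $\Sigma_\pi$ be the covariance operator of $\phi_c(u)$. The *effective dimension* is
$$\mathcal N(\lambda)=\sup_\pi\operatorname{tr}\big[\Sigma_\pi(\Sigma_\pi+\lambda)^{-1}\big].$$
Our bounds are expressed through
$$\Psi_n(f)=\sup_{r>0}\ \omega_f(r)\sqrt{n\min\Big\{n,\ \mathcal N\Big(\frac{r^2}{B^2n}\Big)\Big\}}.\tag{2}$$

The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$. Constants $C$ may change between lines. They are absolute until Section 5.4, and may afterwards depend on the fixed problem parameters.

## 4 ALGORITHM DESIGN

### 4.1 DECOMPOSING THE OBJECTIVE

The modulus is dual to approximation by $\mathcal H_k$, as in the theory of $K$-functionals.

**Lemma 1.** *For every $r>0$ there is $h\in\mathcal H_k$ with $\|h\|_k\le\omega_f(r)/r$ and $\operatorname{osc}(f-h)\le\omega_f(r)$.*

*Proof.* The function $(P-Q)(f-h)$ is affine and weakly continuous in $h$ and in $(P,Q)$ separately, and both range over weakly compact convex sets. By Sion's minimax theorem,
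$$\min_{\|h\|_k\le\omega_f(r)/r}\operatorname{osc}(f-h)=\max_{P,Q}\Big[(P-Q)f-\frac{\omega_f(r)}r\operatorname{MMD}(P,Q)\Big].$$
The bracket is at most $\omega_f(r)$ if $\operatorname{MMD}(P,Q)\le r$, and at most $0$ otherwise. □

For use in Section 7, we allow targets $F$ with values in a separable Hilbert space. A *ladder* for $F$ is a decomposition $F=F_1+\dots+F_J+F_*$, with $J=\lceil\log_2n\rceil$, such that
$$F_j=\Lambda_j\phi_k,\qquad\|\Lambda_j\|_{\rm op}\le a_j/r_j,\qquad\operatorname{diam}F_j(\mathcal X)\le a_j,\qquad\operatorname{diam}F_*(\mathcal X)\le a_*.$$
With $\lambda_j=r_j^2/(B^2n)$, its *cost* is $\Psi=\max_ja_j\sqrt{n\min\{n,\mathcal N(\lambda_j)\}}$.

For nonconstant $f$, choose $r_j$ with $\omega_f(r_j)=2^{-j}\operatorname{osc}f$. Take $h_j$ from Lemma 1, and set $h_0=0$ and $F_j=h_j-h_{j-1}$. Then $\operatorname{osc}F_j\le3\omega_f(r_j)$ and $\|F_j\|_k\le2\omega_f(r_j)/r_j$. Taking $a_j=3\omega_f(r_j)$ gives a ladder for $f$ with
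$$\Psi\le3\Psi_n(f),\qquad a_*\le(\operatorname{osc}f)/n.\tag{3}$$

### 4.2 A MULTILEVEL ELIMINATION ALGORITHM

Given a compact $A\subseteq\mathcal U$ and $\lambda>0$, let $\pi$ maximise $\log\det(I+\Sigma_\pi/\lambda)$ over laws on $A$. A maximiser exists because $\pi\mapsto\Sigma_\pi$ is continuous from the weak topology to the trace norm. Define
$$\bar\phi=\phi_c-\pi\phi_c,\quad W=(\Sigma_\pi+\lambda)^{-1},\quad G=\operatorname{tr}(\Sigma_\pi W),\quad w(u,v)=\langle\bar\phi(u),W\bar\phi(v)\rangle.$$
The following is a regularised form of the theorem of Kiefer and Wolfowitz (1960).

**Lemma 2.** *For $u,v\in A$,*
$$|w(u,v)|\le G,\quad\int w(u,\cdot)\,d\pi=0,\quad\int w(u,\cdot)^2d\pi\le G,\quad\|W\bar\phi(u)\|^2\le G/\lambda.$$
*Also $w(v,v)=G$ for $\pi$-almost every $v$, and $G\le\mathcal N(\lambda)$. If $A=\mathcal U$, then $G\ge\mathcal N(\lambda)/2$.*

*Proof.* Differentiating the objective from $\pi$ towards $\delta_u$ gives $w(u,u)\le G$. Since $\int w(v,v)\,d\pi=G$, equality holds almost everywhere. The displayed claims follow from Cauchy–Schwarz, centring, $W\Sigma_\pi W\preceq W$ and $W^2\preceq W/\lambda$. The bound $G\le\mathcal N(\lambda)$ holds by definition.

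Let $A=\mathcal U$, and let $\Sigma'$ be the covariance under any law $\pi'$. Then $\Sigma'\preceq\int\bar\phi\otimes\bar\phi\,d\pi'$, so $\operatorname{tr}(\Sigma'W)\le G$. With $S=\Sigma_\pi+\Sigma'$,
$$\operatorname{tr}[\Sigma'(\Sigma'+\lambda)^{-1}]\le\operatorname{tr}[S(S+\lambda)^{-1}]\le\operatorname{tr}(SW)\le2G.\qquad\square$$

Fix a finite set $\mathcal U_0\subseteq\mathcal U$ and a state $x_\circ$. Put $L=5\log(2n|\mathcal U_0|)$.

> **Algorithm 1: Multilevel CME elimination**
>
> Set $A=\mathcal U_0$. For $m=1,2,4,\dots$, until $n$ rounds have been played:
>
> 1. For each $j\le J$, compute $(\pi_j,G_j,w_j)$ from $(A,\lambda_j)$. Play $m$ independent controls $v_i\sim\pi_j$ and observe their states $x_i$.
> 2. If $G_jL\le m$, set $\hat F_j(u)=\frac1m\sum_iw_j(u,v_i)\big(F_j(x_i)-F_j(x_\circ)\big)$. Otherwise set $\hat F_j=0$. Let $\hat F=\sum_j\hat F_j$.
> 3. Keep the controls with $\hat F(u)\ge\max_A\hat F-\varepsilon_m$, where $\varepsilon_m$ is given in Lemma 3.

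Steps 1 and 2 also make sense for vector-valued $F$.

## 5 THEORETICAL RESULTS

### 5.1 CONCENTRATION BOUND

**Lemma 3.** *Fix a model in $\mathcal M$, a ladder for $F$, and $m\le n$. With probability at least $1-2J|A|e^{-L}$, all $u,u'\in A$ satisfy*
$$\|\hat F(u)-\hat F(u')-(P_u-P_{u'})F\|\le\varepsilon_m:=CJ\Psi\sqrt{\frac L{mn}}+a_*.$$

*Proof.* It suffices to show that level $j$ contributes at most $Ca_j\sqrt{L\min\{n,G_j\}/m}$, because the remainder $F_*$ contributes at most $a_*$. If $G_jL>m$, the contribution is at most $a_j$, and the claim holds.

Suppose $G_jL\le m$. By Lemma 2, the summands of $\hat F_j(u)$ have norm at most $G_ja_j$ and second moment at most $G_ja_j^2$. Bernstein's inequality in Hilbert space (Pinelis, 1994) states that an average of $m$ i.i.d. vectors with norm at most $M$ and second moment at most $V$ is within $C(\sqrt{VL/m}+ML/m)$ of its mean with probability at least $1-2e^{-L}$. Here this deviation is at most $Ca_j\sqrt{G_jL/m}$.

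Since $P_vF_j=\Lambda_j\Theta\phi_c(v)$ and the weights have mean zero,
$$\mathbb E\hat F_j(u)=\Lambda_j\Theta\Sigma_{\pi_j}W\bar\phi(u)=\Lambda_j\Theta\bar\phi(u)-\lambda_j\Lambda_j\Theta W\bar\phi(u).$$
The first term is $P_uF_j$ minus a vector independent of $u$. The second has norm at most $(a_j/r_j)B\sqrt{\lambda_jG_j}=a_j\sqrt{G_j/n}$. A union bound over $j$ and $u$ finishes the proof. □

### 5.2 LOWER BOUND

The hard models mix two laws that are close in MMD but have different expected rewards. We allow a general information parameter $\iota$, so that the lemma also covers learners that do not see states.

**Lemma 4.** *Let $\operatorname{MMD}(P,Q)\le r$ and $\Delta=Pf-Qf\ge0$. Put $M_s=\frac{1+s}2P+\frac{1-s}2Q$. Suppose that, for $|s|\le1/2$, one round's observation has Kullback–Leibler divergence at most $\iota s^2$ from state law $M_0$ to state law $M_s$. Then every algorithm, even one that knows $f$, satisfies*
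$$\sup_{\mathcal M}\mathbb ER_n\ge\frac\Delta{100\kappa}\sqrt{n\min\Big\{n,\ \frac1\iota\,\mathcal N\Big(\frac{r^2}{\iota B^2n}\Big)\Big\}}.$$

*Proof.* Apply Lemma 2 with $A=\mathcal U$ and $\lambda=r^2/(\iota B^2n)$. We may assume $G>0$. Let $a=\frac1{8\kappa}\min\{1,\sqrt{G/(\iota n)}\}$. Draw $v\sim\pi$ and an independent uniform sign, and set
$$g(u)=\pm a\,w(v,u)/G,\qquad P_u=M_{g(u)}.$$

We have $|g|\le a$. Moreover, $g=z-\langle z,\pi\phi_c\rangle\mathbf 1$ with $z=\pm aW\bar\phi(v)/G$. Hence
$$\|g\|_c\le2\kappa a/\sqrt{\lambda G}\le B/r.$$
Since $P_uh=M_0h+\frac12g(u)(P-Q)h$, its norm in $\mathcal H_c$ is at most $(\kappa+B/2)\|h\|_k$. The model therefore lies in $\mathcal M$.

Compare it with the null model $P_u\equiv M_0$. Lemma 2 gives $\int g(u)^2d\pi(v)\le a^2/G$ for every $u$. By the chain rule, the divergence from the null history law, averaged over $g$, is at most $\iota na^2/G\le1/64$. By Pinsker's inequality, the average total variation distance is at most $1/8$.

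Under the null model, $n^{-1}\sum_tg(u_t)$ averages to zero because of the random sign. Under the true model its average is thus at most $a/4$. On the other hand, $\max g=a$ for the positive sign. For the negative sign, $\max g\ge0$ because $\pi g=0$. The average regret is therefore at least $\frac\Delta2n(a/2-a/4)$. Finally use $G\ge\mathcal N(\lambda)/2$. □

### 5.3 MINIMAX REGRET

**Theorem 5.** *Under the assumptions of Section 3, let $f$ be known and $n\ge2$. Let $\mathcal U_0$ be a finite $\delta$-net of $\mathcal U$ for the distance $\|\phi_c(u)-\phi_c(u')\|_c$, and let $L=5\log(2n|\mathcal U_0|)$. Then*
$$\frac{\Psi_n(f)}{100\kappa}\ \le\ \mathcal R_n(f)\ \le\ CL^2\big(\Psi_n(f)+\operatorname{osc}f\big)+n\,\omega_f(B\delta).$$
*For finite $\mathcal U$ one may take $\delta=0$.*

*Proof.* For the lower bound, reveal which mixture component produced the state. The divergence per round is then at most $-\frac12\log(1-s^2)\le s^2$. Apply Lemma 4 with $\iota=1$ to a pair attaining $\omega_f(r)$, and take the supremum over $r$.

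For the upper bound, assume $f$ is nonconstant and run Algorithm 1 with the ladder in (3). By (1), restricting to $\mathcal U_0$ costs at most $n\omega_f(B\delta)$. At most $J+1$ phases are completed, so Lemma 3 holds in all of them with probability at least $1-1/n$. The failure event costs at most $\operatorname{osc}f$.

On the good event, the best control in $\mathcal U_0$ is never removed, and every survivor of phase $m$ is within $2\varepsilon_m$ of it. The first phase costs at most $J\operatorname{osc}f$. Each later phase follows a completed phase with $m\le n/J$ and lasts at most $2Jm$ rounds. Together the later phases cost at most
$$\sum_{\text{dyadic }m\le n/J}CJ^2\Psi\sqrt{Lm/n}+2na_*\le CJ^{3/2}L^{1/2}\Psi+2\operatorname{osc}f.$$
Now use (3) and $J\le L$. □

**Interpretation of the bound:** Each radius $r$ in (2) describes a bandit problem with reward range $\omega_f(r)$ and RKHS norm about $B\omega_f(r)/r$. The whole problem is about as hard as the hardest of these. If $f\in\mathcal H_k$, then $\omega_f(r)\le\|f\|_k\min\{r,2\}$. Since $\lambda\mathcal N(\lambda)$ is nondecreasing, (2) then gives the familiar bound $2\|f\|_k\sqrt{n\mathcal N(4/(B^2n))}$.

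### 5.4 MATÉRN CONTROL KERNELS

The RKHS of a Matérn-$\nu$ kernel on $[0,1]^{d'}$ is the Sobolev space $H^s$ with $s=\nu+d'/2$, up to equivalence of norms (Wendland, 2005). We use three standard facts.

**(S1)** On a cube $E$ of side $\ell\le1$, there is a polynomial $p$ of degree below $s$, linear in $h$, with $\|h-p\|_{L^\infty(E)}\le C\ell^\nu|h|_{H^s(E)}$ (Dupont and Scott, 1980, with Sobolev embedding). Here $|\cdot|_{H^s(E)}$ is the Sobolev–Slobodeckij seminorm. If cubes overlap at most $M$ times, their squared seminorms sum to at most $CM\|h\|_{H^s}^2$.

**(S2)** Let smooth functions $\chi_i$ be supported in cubes of side $\ell\le1$ with disjoint interiors. Suppose their derivatives of each order $j$ are bounded by $C_j(\tau\ell)^{-j}$, where $\tau\le1$. Then $\|\sum b_i\chi_i\|_{H^s}\le C\tau^{-s}\ell^{-\nu}\|b\|_2$. This follows by direct computation at integer orders and interpolation.

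**(S3)** For each $N$, all feature vectors lie within $CN^{-\nu/d'}$ of a subspace of dimension at most $CN$. This is (S1) applied on a grid.

From now on, $c$ is Matérn-$\nu_c$ on $\mathcal U=[0,1]^d$. Put
$$s_c=\nu_c+d/2,\qquad\alpha=d/\nu_c,\qquad q=\frac\alpha{2+\alpha}=\frac d{2\nu_c+d}.$$

**Corollary 6.** *For every state kernel and known objective as in Section 3,*
$$\mathcal R_n(f)=\tilde\Theta\Big(n^{\frac{\nu_c+d}{2\nu_c+d}}\sup_{n^{-1/\alpha}\le r\le2}r^{-q}\,\omega_f(r)\Big).$$
*In particular, $\mathcal R_n(f)=\tilde O(n^{(\nu_c+d)/(2\nu_c+d)})$ if and only if $\omega_f(r)\le r^q\operatorname{polylog}(1/r)$ as $r\to0$. If $\omega_f(r)\asymp r^\theta$ with $0<\theta\le1$, then*
$$\mathcal R_n(f)=\tilde\Theta\big(n^{1-1/\max\{2+\alpha,\ \alpha/\theta\}}\big).$$

*Proof.* We first show that $\mathcal N(\lambda)\asymp\lambda^{-q}$ for $\lambda\le1$. By (S3), $\mathcal N(\lambda)\le CN+CN^{-2/\alpha}/\lambda$. By (S2), any vector $b$ of values on an $N$-point grid has an interpolant of norm at most $CN^{1/\alpha}\|b\|_2$. The Gram matrix therefore has least eigenvalue at least $N^{-2/\alpha}/C$. For the uniform law on the grid, $\Sigma_\pi$ has $N-1$ eigenvalues at least $N^{-1-2/\alpha}/C$. Choosing $N\asymp\lambda^{-q}$, with $N\ge2$, proves both bounds.

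For $r\le2$, the square root in (2) is now of order $\min\{n,n^{(1+q)/2}r^{-q}\}$. These two terms agree at $r=n^{-1/\alpha}$. By monotonicity, radii outside $[n^{-1/\alpha},2]$ add nothing, so $\Psi_n(f)$ has the stated order.

Take $\delta=n^{-1/\alpha}/B$ in Theorem 5. The feature map is Hölder continuous, so a net of polynomial size exists. Both $n\omega_f(B\delta)$ and $\operatorname{osc}f$ are $O(\Psi_n(f))$. The other claims follow from the formula, taking $n=\lceil r^{-\alpha}\rceil$ for the necessity. □

Membership of $\mathcal H_k$ implies a linear modulus, whereas exponent $d/(2\nu_c+d)$ already suffices for the bandit rate. No smaller exponent does.

## 6 APPLICATION TO LIKELIHOOD-FREE INFERENCE

Let $u$ be a simulator parameter, and let $x_o$ be an observed summary in the interior of $\mathcal X=[0,1]^D$. Minimising the expected discrepancy corresponds to the known objective $f(x)=-|x-x_o|$.

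When $k$ is Matérn-$\nu_k$, write $s_k=\nu_k+D/2$. By (S1),
$$P,Q\text{ lie in a cube of side }\ell\text{ and share all moments of degree}<s_k\ \Longrightarrow\ \operatorname{MMD}(P,Q)\le C\ell^{\nu_k}.\tag{4}$$
By the Hahn–Banach theorem, a continuous function at uniform distance $\epsilon$ from a polynomial space containing the constants is separated by $2\epsilon$ by two laws that agree on that space.

**Proposition 7.** *Let $c$ be Matérn-$\nu_c$ and $f(x)=-|x-x_o|$.*

*(a) If $k$ is Matérn-$\nu_k$ with $\nu_k>1$, then $\mathcal R_n(f)=\tilde\Theta(n^{1-1/\max\{2+\alpha,\ \alpha\nu_k\}})$.*

*(b) If $k$ is squared exponential, then $\mathcal R_n(f)=\Omega(n/\log n)$.*

*Proof.* (a) We show that $\omega_f(r)\asymp r^{1/\nu_k}$. A dyadic partition of unity writes $f$ as a smooth function plus $\sum_{j\ge0}2^{-j}\varphi(2^j(x-x_o))$, with $\varphi$ smooth and compactly supported. Truncate the sum at $2^{-j}\asymp\ell$. The uniform error is $O(\ell)$, and by (S2) the norm is $O(\ell^{1-\nu_k})$. Hence $\omega_f(r)\le C(\ell+r\ell^{1-\nu_k})$, and we take $\ell\asymp r^{1/\nu_k}$.

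Conversely, $f$ is not a polynomial near $x_o$, so two laws with equal moments of degree below $s_k$ separate it. Shrink them towards $x_o$ by a factor $\ell$. Their separation has order $\ell$, and (4) bounds their MMD by $C\ell^{\nu_k}$. Now apply Corollary 6.

(b) On a fixed segment centred at $x_o$, the distance from $f$ to polynomials of degree below $m$ is at least $1/(Cm)$ (Bernstein, 1914). Take separating laws on this segment that agree on those polynomials. If $\|h\|_k\le1$, differentiating the kernel bounds the $m$th derivative of $h$ along the segment by $C^m\sqrt{m!}$. Taylor's theorem then bounds the MMD by $C^m/\sqrt{m!}$, which is at most $e^{-m}$ for large $m$. Thus $\omega_f(r)\ge1/(C\log(1/r))$ for small $r$. Use $r=n^{-1/\alpha}$ and the lower bound $\Psi_n(f)\ge n\omega_f(n^{-1/\alpha})/C$ from the proof of Corollary 6. □

In case (a), the kink in $f$ leaves the exponent unchanged exactly when $\nu_k\le1+2\nu_c/d$. Case (b) concerns the kernel pair in the synthetic experiment of Chowdhury et al. (2020). For that pair, the CME assumption alone gives no polynomial rate for the expected distance.

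## 7 UNKNOWN OBJECTIVES

We now let both $f$ and the model be unknown, as in Chowdhury et al. (2020). Let $k$ be Matérn-$\nu_k$ on $[0,1]^D$, and put $\beta=D/\nu_k$. The objective satisfies $\|f\|_{k'}\le1$, where $k'$ is Matérn with smoothness $\theta\nu_k$ and $0<\theta\le1$. The case $\theta=1$ is their hypothesis. An algorithm is *state-blind* if it observes only the $y_t$.

**Theorem 8.** *Fix these three Matérn kernels, $B\ge2\kappa$ and $\sigma>0$, all known to the learner. The minimax expected regret over $\mathcal M$ and $\|f\|_{k'}\le1$ is $\tilde\Theta(n^{1-1/\xi})$, where*
$$\xi=\max\Big\{2+\alpha,\ \ \frac\alpha\theta,\ \ 2+\frac{\min\{\alpha,\beta\}}\theta\Big\}.$$
*Among state-blind algorithms it is $\tilde\Theta(n^{1-1/\xi_0})$, where $\xi_0=2+\alpha/\theta$. Consequently, observing the states improves the exponent if and only if $\theta<1$ and $\beta<\alpha$.*

For example, take $d=4$, $D=1$, $\nu_c=\nu_k=2$ and $\theta=1/2$. The rate is $n^{3/4}$ with the states and $n^{5/6}$ without them.

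**Comparison with CME-UCB:** Chowdhury et al. (2020) find an advantage over the GP-UCB bound when the state kernel has the smaller information gain. For Matérn kernels, this criterion compares $\beta$ with $\alpha$. At fixed noise and under their hypothesis $\theta=1$, no use of the states improves the minimax exponent. For every $\theta<1$, the strict form of their criterion is necessary and sufficient for an improvement.

We prove Theorem 8 in the next two subsections.

### 7.1 UPPER BOUNDS

For $j\ge1$, define $S_jf$ by extending $f$ to $\mathbb R^D$ with minimal norm, keeping the frequencies of size at most $2^{j/(\theta\nu_k)}$, and restricting back. Put $S_0=0$. These maps are linear. Cauchy–Schwarz and Plancherel give
$$\|f-S_jf\|_\infty\le C2^{-j}\|f\|_{k'},\qquad\|S_jf\|_k\le C2^{j/\theta-j}\|f\|_{k'}.\tag{5}$$
In particular $\omega_f(r)\le Cr^\theta$. We can therefore choose $\mathcal U_0$ of polynomial size with total discretisation cost $O(1)$.

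**Without the states.** Choose $\epsilon=2^{-j}\asymp n^{-1/\xi_0}$, and divide $\mathcal U$ into $M\asymp\epsilon^{-\alpha/\theta}$ equal cubes. By (1), (5) and (S1), on each cube $P_uf$ is within $C\epsilon$ of a polynomial of degree below $s_c$.

Run elimination with $m=1,2,4,\dots$. In each cube containing active controls, use a Kiefer–Wolfowitz design $\pi$ for these polynomials on those controls. Its weights satisfy $\int w(u,v)p(v)\,d\pi(v)=p(u)$, and are bounded by the dimension of the polynomial space. With $m$ samples, $m^{-1}\sum_iw(u,v_i)y_i$ estimates $P_uf$ within $C(\epsilon+\sqrt{L/m})$, with failure probability at most $2e^{-L}$.

A phase of length $n_m\le Mm$ thus costs at most $Cn_m\epsilon+C\sqrt{nML}$. Summing over phases gives
$$\tilde O(n\epsilon+\sqrt{nM})=\tilde O(n^{1-1/\xi_0}).$$
This also proves the general upper bound when $\beta\ge\alpha$, since then $\xi=\xi_0$.

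**With the states.** We apply the ladder to the whole feature map $F=\phi_{k'}$. Set $\Lambda_j=(S_j-S_{j-1})^*$. By (5), this gives a ladder with $a_j=C2^{-j}$, $r_j=2^{-j/\theta}$ and $a_*\le C/n$. The calculation in Corollary 6 bounds its cost by
$$\Psi\le Cn^{1-1/\max\{2+\alpha,\ \alpha/\theta\}}.$$

In phase $m$, run steps 1 and 2 of Algorithm 1, and write $\hat\Delta(u,u')=\hat F(u)-\hat F(u')$. Then set $V_0=I$ and, for $i=1,\dots,m$, do the following.

1. Choose $(u_i,u_i')\in A^2$ to maximise $\|\hat\Delta(u,u')\|_{V_{i-1}^{-1}}$.
2. Play both controls, observing $(x_i,y_i)$ and $(x_i',y_i')$.
3. Set $z_i=F(x_i)-F(x_i')$ and $V_i=V_{i-1}+z_i\otimes z_i$.

Let $\hat f=V_m^{-1}\sum_iz_i(y_i-y_i')$, and score each control by $\langle\hat f,\hat F(u)\rangle$.

Put $s=\max_{A^2}\|\hat\Delta\|_{V_m^{-1}}$. On the event of Lemma 3, the greedy choice, $V_{i-1}\succeq I$ and Jensen's inequality give, for every $i$,
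$$s\le\|\hat\Delta(u_i,u_i')\|_{V_{i-1}^{-1}}\le\mathbb E\big[\|z_i\|_{V_{i-1}^{-1}}\,\big|\,\text{past}\big]+\varepsilon_m.\tag{6}$$
Since $\|z_i\|\le2$, the identity $\det V_i=(1+\|z_i\|^2_{V_{i-1}^{-1}})\det V_{i-1}$ yields $\sum_i\|z_i\|^2_{V_{i-1}^{-1}}\le3\log\det V_m$. By (S3) for $k'$,
$$\log\det V_m\le\min_N\big[CN\log(1+4n)+CnN^{-2\theta/\beta}\big]\le\Gamma:=Cn^{\beta/(2\theta+\beta)}\log n.$$
Average (6) over $i$ and apply Azuma's inequality. Outside a further event of probability $e^{-L}$,
$$s\le\bar s:=C\sqrt{(\Gamma+L)/m}+\varepsilon_m.$$

The controls and states of this phase do not depend on its reward noise. Condition on them and on the earlier phases. Then
$$\langle\hat f-f,\hat\Delta\rangle=-\langle f,V_m^{-1}\hat\Delta\rangle+\sum_i(\zeta_i-\zeta_i')\langle z_i,V_m^{-1}\hat\Delta\rangle.$$
The first term has absolute value at most $s$. The second is Gaussian with variance at most $2\sigma^2s^2$. Outside a further event of probability $2|A|^2e^{-L}$, every difference of scores therefore estimates $(P_u-P_{u'})f$ within
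$$\varepsilon_m'=(1+2\sigma\sqrt L)\,\bar s+\varepsilon_m.$$

Eliminate with threshold $\varepsilon_m'$. The total failure probability is at most $1/n$, and phase $m$ has length $(J+2)m$. Summing as in Theorem 5 gives regret $\tilde O(\Psi+\sqrt{n\Gamma})$. Since $\sqrt{n\Gamma}=\tilde O(n^{1-1/(2+\beta/\theta)})$, this proves the upper bound when $\beta<\alpha$.

### 7.2 LOWER BOUNDS

Fix a smooth function $\psi$ supported inside the unit cube centred at zero, with $0\le\psi\le1=\psi(0)$. By (S2), for a small constant $c_1>0$, the bumps
$$f_{z,\ell}(x)=c_1\ell^{\theta\nu_k}\psi\big((x-z)/\ell\big)$$
have $k'$-norm at most one.

**The terms $2+\alpha$ and $\alpha/\theta$.** Let $f=f_{z,\ell}$, with $z$ the centre of $\mathcal X$. Since $\psi$ is not a polynomial, two laws with equal moments of degree below $s_k$ separate it. Rescaling them and using (4) gives $P,Q$ with
$$\operatorname{MMD}(P,Q)\le r:=C\ell^{\nu_k},\qquad Pf-Qf\asymp\operatorname{osc}f\asymp r^\theta.$$
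Apply Lemma 4 with $\iota=1$. Taking $\ell=1$ gives $\Omega(n^{1-1/(2+\alpha)})$. Taking $\ell^{\nu_k}=n^{-1/\alpha}$ gives $\Omega(n^{1-\theta/\alpha})$.

**State-blind algorithms.** Use the same $f,P,Q$, and let $p,p'$ be the densities of $y$ under $P,Q$. For $|s|\le1/2$, bounding the divergence by the $\chi^2$ divergence gives
$$\operatorname{KL}\le s^2\int\frac{(p-p')^2}{p+p'}\le2s^2\int(\sqrt p-\sqrt{p'})^2\le s^2\,\frac{(\operatorname{osc}f)^2}{\sigma^2}.$$
The last step uses joint convexity of squared Hellinger distance and its value for two Gaussians. Lemma 4 thus applies with $\iota\asymp r^{2\theta}$. For $r\asymp n^{-1/(2\theta+\alpha)}$, we have $\iota^{-1}\mathcal N(r^2/(\iota B^2n))\asymp n$. The regret is therefore $\Omega(nr^\theta)=\Omega(n^{1-1/\xi_0})$.

**The remaining term.** We need a model that can steer towards many separate states while respecting (1). The next lemma, proved in Appendix A, provides one.

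**Lemma 9.** *Let $\rho=1/\min\{\alpha,\beta\}$ and $s^*=s_c+2s_k+2$. There is an integer $K\ge2$ such that, for every large $H$, there are a model in $\mathcal M$ and $N=K^H$ cubes in $\mathcal X$ with the following properties. The cubes have disjoint interiors and a common side $\ell$, where*
$$\ell^{\nu_k}=(2H+2)^{-s^*}N^{-\rho}.$$
*The centre of each cube has probability at least $1/2$ under some control.*

Use this model, and choose $f$ uniformly among the $N$ bumps on these cubes. Their height is $\epsilon=c_1\ell^{\theta\nu_k}$. Take the least $H$ with $16c_1^2nN^{-2\theta\rho}\le\sigma^2N$. Then $N\asymp n^{1/(1+2\theta\rho)}$ and $H\asymp\log n$.

Let $T_j$ count the states falling in the interior of cube $j$, and write $\mathbb E_0$ for expectation when $f=0$. The divergence from this null history law to the law under bump $j$ is at most $\epsilon^2\mathbb E_0T_j/(2\sigma^2)$. Since $\sum_jT_j\le n$, Pinsker's and Jensen's inequalities give, for large $n$,
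$$\frac1N\sum_j\frac{\mathbb E_jT_j}n\le\frac1N+\sqrt{\frac{n\epsilon^2}{4\sigma^2N}}\le\frac14.$$
The best control earns at least $\epsilon/2$ per round, while the learner earns at most $\epsilon\,\mathbb E_jT_j$ in total. The average regret is thus at least $n\epsilon/4$. Up to a power of $\log n$, this is $n^{1-1/(2+\min\{\alpha,\beta\}/\theta)}$, which completes the proof of Theorem 8. □

## 8 CONCLUSION

Under a bounded CME, the difficulty of a known objective is governed by its modulus of continuity in MMD. For Matérn control kernels, this identifies, up to logarithms, all continuous objectives that can be optimised at the usual bandit rate. For unknown Matérn objectives at fixed noise, state observations can improve the exponent only beyond the class considered by Chowdhury et al. (2020).

We have not optimised the logarithmic factors or the running time. The algorithms need the kernels and norm bounds in advance, and our treatment of unknown objectives is restricted to Matérn classes.

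## A PROOF OF LEMMA 9

We pair a tree of control cubes with a tree of state cubes, in the spirit of the nested construction of Whitney (1935). Each step moves most of the mass towards a child cube. A small reserve of mass cancels the resulting change in low-order moments, which keeps the embedding bounded.

Let $\tau=1/(2H+2)$, so that $(1-\tau)^{H+1}\ge1/2$. Let $K$ be a large $dD$-th power, fixed below. Both trees have depth $H$ and branching number $K$.

**State tree.** Start with the cube at the centre of $\mathcal X$ whose side satisfies
$$\ell_0^{\nu_k}=\tau^{s^*}N^{-(1/\alpha-1/\beta)_+}.$$
Repeatedly split each cube into $K$ equal cubes. At depth $i$ the side is $\ell_i=\ell_0K^{-i/D}$, so the leaves have the required side.

For a node $v$ at depth $i$, let $z_v$ be its centre and $E_v$ the concentric cube of side $\ell_i/\tau^2$. Since $\ell_0\le\tau^2$ and $\tau^2+K^{-1/D}\le1$, the cubes $E_v$ are nested along the tree and lie in $\mathcal X$. Let $\varrho_v$ be uniform on $E_v$, and put
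$$\eta_v=(1-\tau)\delta_{z_v}+\tau\varrho_v.$$

**Cancelling moments.** Let $v'$ be a child of $v$. On polynomials of degree below $s_k$, define
$$\Phi(p)=\frac{1-\tau}\tau\big(p(z_v)-\eta_{v'}p\big).$$
The mean distance from $z_v$ under $\eta_{v'}$ is at most $C(\ell_i+\ell_{i+1}/\tau)$. By equivalence of norms on polynomials,
$$\|\nabla p\|_{L^\infty(E_v)}\le C(\tau^2/\ell_i)\|p\|_{L^2(\varrho_v)}.$$
Hence $|\Phi(p)|\le C(\tau+K^{-1/D})\|p\|_{L^2(\varrho_v)}$, where $C$ depends only on $D$ and $s_k$.

Let $p_{v'}$ be the polynomial representing $\Phi$ in $L^2(\varrho_v)$. Fix $K$ large enough that $|p_{v'}|\le1$ on $E_v$ for all large $H$. Since $\varrho_vp_{v'}=\Phi(1)=0$, the measure $(1+p_{v'})\varrho_v$ is a probability measure. Define
$$\mu_{v'}=(1-\tau)^i\big[(1-\tau)\eta_{v'}+\tau(1+p_{v'})\varrho_v-\eta_v\big].$$
This signed measure is supported in $E_v$ and has total variation at most $2$. By the definition of $\Phi$, it annihilates all polynomials of degree below $s_k$.

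Put $\Pi_{\rm root}=\eta_{\rm root}$ and $\Pi_{v'}=\Pi_v+\mu_{v'}$. By induction, a node $v$ at depth $i$ has $\Pi_v\ge(1-\tau)^i\eta_v$ and total mass one. Each $\Pi_v$ is therefore a probability measure, and at a leaf $\Pi_v(\{z_v\})\ge1/2$.

**Control tree.** Start from $Q_{\rm root}=\mathcal U$. Shrink each $Q_v$ about its centre by the factor $1-\tau$ to obtain $Q_v^-$, and split $Q_v^-$ into $K$ equal children. The side at depth $i$ is at least $K^{-i/d}/2$.

For each non-root node, choose a cutoff $0\le\chi_v\le1$ as in (S2), supported inside $Q_v$ and equal to one on $Q_v^-$. Set
$$P_u=\eta_{\rm root}+\sum_{v\ne\rm root}\chi_v(u)\,\mu_v.$$
The nodes with $\chi_v(u)>0$ form a path descending from the root, and every cutoff on it except possibly the last equals one. Thus $P_u$ is a convex combination of at most two of the measures $\Pi_v$, and is a probability measure. For a leaf $v$ and $u\in Q_v^-$, we have $P_u=\Pi_v$. This gives the required probability.

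**Norm bound.** Let $\|h\|_k\le1$. By (S1),
$$|\mu_{v'}h|\le C(\ell_i/\tau^2)^{\nu_k}|h|_{H^{s_k}(E_v)}.$$
The cubes $E_v$ at depth $i$ overlap at most $C\tau^{-2D}$ times. By (S1) and (S2), the nodes at depth $i+1$ therefore contribute to $\|u\mapsto P_uh\|_c$ at most
$$C\tau^{-s_c}K^{i/\alpha}\cdot\tau^{-2\nu_k-D}\ell_i^{\nu_k}=C\tau^{-s_c-2s_k}\ell_0^{\nu_k}K^{i(1/\alpha-1/\beta)}\le C\tau^2.$$
There are $H\le1/\tau$ depths, and the root term has norm at most $\kappa$. The total is at most $\kappa+C\tau$, which is at most $B$ for large $H$. Hence (1) holds. □
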